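# One Ratio is Enough: A Short Proof, and a Correction, of the Spectral Bounds on Observation Entropy in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot see the state of its environment may explore by maximizing the entropy of its observations. The main theorem of Zamboni, Cirino, Restelli and Mutti (2024a) bounds the gap between state entropy and observation entropy from both sides, in terms of the observation matrix $\mathbb O$. We show that its upper bound, $\log\sigma_{\max}(\mathbb O)$, is false as printed, already with two states. We then prove the theorem with the upper bound $2\log\sigma_{\max}(\mathbb O)$ and with the lower bound unchanged. The proof consists of three short displays about a single likelihood ratio and uses Jensen's inequality once. The corrected upper bound is optimal for every value of $\sigma_{\max}(\mathbb O)$, so it implies the printed one for every value at which the latter is valid.

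## 1 Introduction

Since the work of Hazan et al. (2019), the entropy of the state visitation has been a standard objective for exploring without rewards. In a Partially Observable Markov Decision Process (POMDP; Åström, 1965), this objective is hidden from the agent. Zamboni et al. (2024a) propose to maximize the entropy of the observations instead. They support this choice with their *Spectral Approximation Bounds* (their Theorem 4.1), which control the gap between the two entropies for all policies at once.

Their proof handles the two sides separately. The upper bound passes through the collision entropy, the min-entropy, a Fano-type estimate and a limit. The lower bound takes the log-sum inequality and three further estimates. This prompts a question:

> *Can both bounds be read directly from the definition of entropy?*

They can, once a constant is corrected. **The theorem as printed has no proof, because its upper bound is false.** We prove its lower bound in full, and we replace its upper bound with the best possible function of the same singular value. The idea is that the gap is the expected logarithm of one ratio. This ratio is bounded below pointwise, and the expectation of its square root is the bilinear form of $\mathbb O$ at two unit vectors.

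**Contributions.**

- Section 3 refutes the printed upper bound with a $2\times2$ observation matrix that is invertible and has positive entries.
- Section 4 proves the corrected theorem. It needs no lemma, no Rényi entropy and no limit, and it also yields the second theorem of Zamboni et al. (2024a).
- Section 5 shows that the correction cannot be improved for any value of $\sigma_{\max}(\mathbb O)$.

## 2 Preliminaries

**Notation.** All state, observation and action sets are finite, and logarithms are natural. The entropy of a distribution $p$ is $H(p)=-\sum_i p(i)\log p(i)$, with $0\log0=0$. The entrywise square root $\sqrt p$ is a Euclidean unit vector. The largest singular value of a real matrix $\mathbb V$ is

$$
\sigma_{\max}(\mathbb V)=\max_{\|u\|_2=\|v\|_2=1}u^\top\mathbb V v. \tag{1}
$$

Taking coordinate vectors in (1) shows that no entry of $\mathbb V$ exceeds $\sigma_{\max}(\mathbb V)$.

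**POMDPs.** A POMDP $\mathbb M$ has states $\mathcal S$, observations $\mathcal X$, actions, a transition model, an initial distribution $\mu$ and a horizon $T$. State $s$ emits observation $x$ with probability $\mathbb O(x|s)$. We view $\mathbb O$ as a row-stochastic $|\mathcal S|\times|\mathcal X|$ matrix. A policy $\pi$ induces the distributions

$$
p(s)=\frac1T\sum_{t=1}^T\Pr(s_t=s),\qquad
q(x)=\frac1T\sum_{t=1}^T\Pr(x_t=x)=\sum_{s}p(s)\,\mathbb O(x|s), \tag{2}
$$

and we write $H(S|\pi)=H(p)$ and $H(X|\pi)=H(q)$. Every pair $(p,\mathbb O)$ arises from a POMDP, under any policy and horizon: take $\mu=p$ and make all states absorbing. We therefore describe examples by giving only $p$ and $\mathbb O$.

The Hadamard inverse $\mathbb O^{\circ-1}$ has entry $1/\mathbb O(x|s)$ wherever $\mathbb O(x|s)>0$. Our proof does not use its other entries, so they may be any real numbers, such as $0$. If they are set to $+\infty$, the lower bound below reads $-\infty$ and holds trivially.

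## 3 Problem Formulation

Theorem 4.1 of Zamboni et al. (2024a) asserts that, for every POMDP and policy,

$$
\log\frac1{\sigma_{\max}(\mathbb O^{\circ-1})}
\;\overset{\text{(L)}}{\le}\;
H(S|\pi)-H(X|\pi)
\;\overset{\text{(U)}}{\le}\;
\log\sigma_{\max}(\mathbb O).
$$

Suppose that $n\ge2$ equally likely states all emit the same observation. The gap is $\log n$, while $\mathbb O$ is a column of ones with $\sigma_{\max}(\mathbb O)=\sqrt n$. Hence (U) fails by a factor of two. Excluding such degenerate matrices does not rescue it.

**Proposition 3.1 (Counterexample).** *Inequality (U) fails for*

$$
p=\left(\tfrac12,\tfrac12\right),\qquad
\mathbb O=\frac1{32}\begin{pmatrix}31&1\\29&3\end{pmatrix}.
$$

*Proof.* Here $H(S|\pi)=\log2$ and $q=(15/16,\,1/16)$. Thus

$$
H(X|\pi)=\tfrac14\log2+\tfrac{15}{16}\log\left(1+\tfrac1{15}\right)
\le\tfrac14\log2+\tfrac1{16}<\tfrac12\log2,
$$

where we used $\log(1+t)\le t$ and $\log2>1/4$. The gap therefore exceeds $\frac12\log2$. On the other hand, $\sigma_{\max}(\mathbb O)^2$ is at most the sum of the squared entries of $\mathbb O$, which is at most $2$. Hence $\log\sigma_{\max}(\mathbb O)\le\frac12\log2$. ∎

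Appendix A locates the errors in the published argument. What remains is to prove (L) and to find the right form of (U).

## 4 A Direct Characterization of the Entropy Gap

**Theorem 4.1 (Corrected Spectral Bounds).** *For every POMDP $\mathbb M$ and every policy $\pi$,*

$$
\log\frac1{\sigma_{\max}(\mathbb O^{\circ-1})}
\;\le\;H(S|\pi)-H(X|\pi)\;\le\;2\log\sigma_{\max}(\mathbb O).
$$

*Proof.* Draw $(S,X)$ with probabilities $p(s)\,\mathbb O(x|s)$ and let $R=q(X)/p(S)$, which is almost surely positive and finite. The marginals of $(S,X)$ are $p$ and $q$, so

$$
H(S|\pi)-H(X|\pi)=\mathbb E[\log R]. \tag{3}
$$

The lower bound follows because, almost surely,

$$
R\;\ge\;\mathbb O(X|S)\;\ge\;\frac1{\sigma_{\max}(\mathbb O^{\circ-1})}. \tag{4}
$$

Here the first inequality keeps one term of the sum for $q(X)$ in (2), and the second holds because $1/\mathbb O(X|S)$ is an entry of $\mathbb O^{\circ-1}$.

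The upper bound follows from

$$
\mathbb E[\log R]\;\le\;2\log\mathbb E\big[\sqrt R\,\big]
\;=\;2\log\sum_{s,x}\sqrt{p(s)}\;\mathbb O(x|s)\,\sqrt{q(x)}
\;\le\;2\log\sigma_{\max}(\mathbb O). \tag{5}
$$

Here the first inequality is Jensen's, applied to $\log\sqrt R$, and the last is (1) with the unit vectors $\sqrt p$ and $\sqrt q$. ∎

The first inequality in (4) also gives the *Information Approximation Bound*, which Zamboni et al. (2024a) prove separately as their Theorem 4.2. The step of keeping one term of the sum comes from their proof of that result.

**Corollary 4.2 (Information Bound).** *For every POMDP and every policy,*

$$
H(S|\pi)\ge H(X|\pi)-\mathbb E_{s\sim p}\big[H(\mathbb O(\cdot|s))\big].
$$

*Proof.* By (3) and (4), the gap is at least $\mathbb E[\log\mathbb O(X|S)]=-\mathbb E_{s\sim p}[H(\mathbb O(\cdot|s))]$. ∎

## 5 Tightness of the Correction

The proof of Theorem 4.1 is complete. We now check that its brevity costs nothing: no other argument can extract a better upper bound from $\sigma_{\max}(\mathbb O)$.

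**Proposition 5.1 (Exact Worst Case).** *For every $r>0$, the supremum of $H(S|\pi)-H(X|\pi)$ over all POMDPs with $\sigma_{\max}(\mathbb O)=r$ and all policies equals $2\log r$.*

*Proof.* By Theorem 4.1, the supremum is at most $2\log r$. For the converse, take an integer $m\ge1+r^{-2}$ and let $n=\lfloor r^2m\rfloor$, so that $n/m\le r^2\le n$. As $q$ ranges over the distributions on $m$ observations, $\|q\|_2^2$ takes every value in $[1/m,1]$, by continuity. Choose $q$ with $n\|q\|_2^2=r^2$.

Let $p$ be uniform on $n$ states and let every row of $\mathbb O$ equal $q$. Then $\sigma_{\max}(\mathbb O)=\sqrt n\,\|q\|_2=r$, and

$$
H(S|\pi)-H(X|\pi)=\log n-H(q)\;\ge\;\log\frac nm .
$$

The right-hand side tends to $2\log r$ as $m\to\infty$. ∎

Consequently, (U) holds for all POMDPs with $\sigma_{\max}(\mathbb O)=r$ if and only if $r\le1$. In that range $2\log r\le\log r$, so Theorem 4.1 contains the whole printed theorem, and it is strictly stronger when $r<1$. For every $r>1$ the printed bound has a counterexample, and Theorem 4.1 gives its optimal replacement.

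## 6 Related Work

**Entropy maximization in POMDPs.** The setting, the lower bound (L), Corollary 4.2 and the proposal to bound the gap through $\sigma_{\max}(\mathbb O)$ are due to Zamboni et al. (2024a). Their companion paper (Zamboni et al., 2024b) treats single-trajectory and belief-based objectives, with bounds of a different kind. We know of no earlier correction of (U) and no other published proof of their theorem.

**Entropy gain of channels.** Holevo (2010, Proposition 1) bounds the entropy that a quantum channel can remove, using monotonicity of relative entropy. With $c(x)=\sum_s\mathbb O(x|s)$, the classical form of his bound is

$$
H(p)-H(q)\le\sum_xq(x)\log c(x)\le\log\max_xc(x).
$$

Theorem 4.1 implies the outer inequality. Indeed, convexity of the square gives $\|\mathbb Ov\|_2^2\le\sum_xc(x)v(x)^2$, so $\sigma_{\max}(\mathbb O)^2\le\max_xc(x)$. Conversely, both of Holevo's expressions can exceed ours. For rows $(1,0)$ and $(\frac12,\frac12)$ with $p=(1,0)$, both equal $\log\frac32$, while $\sigma_{\max}(\mathbb O)^2=(3+\sqrt5)/4<\frac32$.

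**Entropy and spectral radius.** The spectral radius of a nonnegative matrix has a classical entropic characterization, related to the formula of Donsker and Varadhan (1975); see Friedland and Gaubert (2018). Our upper bound can also be extracted from that characterization. One applies it to the symmetric block matrix with off-diagonal blocks $\mathbb O$ and $\mathbb O^\top$, and to the pair $(S,X)$ listed in random order. We therefore do not claim (5) as a new principle of matrix analysis. Combining Jensen's inequality with roots of marginals as test vectors is also a known device, used for instance in entropic treatments of graph spectra (Chao and Yu, 2024). Applying it directly to $R$ avoids the variational formula, the block matrix and the conditional entropies.

## 7 Conclusions

The gap between state entropy and observation entropy is $\mathbb E[\log R]$ for $R=q(X)/p(S)$. A pointwise estimate of $R$ gives the spectral and information lower bounds of Zamboni et al. (2024a), and the mean of $\sqrt R$ gives the optimal spectral upper bound. Their conclusion that the observation matrix controls the gap for all policies stands. Quantitative uses of their upper bound should replace $\log\sigma_{\max}(\mathbb O)$ with $2\log\sigma_{\max}(\mathbb O)$.

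## References

- K. J. Åström. Optimal control of Markov processes with incomplete state information. *Journal of Mathematical Analysis and Applications*, 10:174–205, 1965.
- T.-W. Chao and H.-H. H. Yu. When entropy meets Turán: new proofs and a hypergraph Turán theorem. arXiv preprint, 2024.
- M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proceedings of the National Academy of Sciences*, 72:780–783, 1975.
- S. Friedland and S. Gaubert. Spectral inequalities for nonnegative tensors and their tropical analogues. arXiv:1804.00204, 2018.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *International Conference on Machine Learning*, 2019.
- A. S. Holevo. The entropy gain of infinite-dimensional quantum channels. arXiv:1003.5765, 2010.
- R. Zamboni, D. Cirino, M. Restelli and M. Mutti. The limits of pure exploration in POMDPs: When the observation entropy is enough. *Reinforcement Learning Conference*, 2024a. arXiv:2406.12795.
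- R. Zamboni, D. Cirino, M. Restelli and M. Mutti. How to explore with belief: State entropy maximization in POMDPs. *International Conference on Machine Learning*, 2024b. arXiv:2406.02295.

## Appendix A: Additional Details on the Published Argument

None of the proofs above depends on this appendix.

**The upper bound.** The derivation of (U) in Zamboni et al. (2024a) has two separate errors.

1. It takes the collision entropy to be $H_2(q)=\log(1/\|q\|_2)$, whereas $H_2(q)=2\log(1/\|q\|_2)$. With the factor restored, their first computation gives $H(q)\ge H_2(p)-2\log\sigma_{\max}(\mathbb O)$. This is weaker than Theorem 4.1, since $H_2(p)\le H(p)$.
2. To return from $H_2(p)$ to $H(p)$, it lets $\|p\|_\infty\to1$. But $p$ is fixed by the POMDP and the policy, so this limit is not available.

Restoring the factor of two therefore does not repair the argument. The distribution-dependent inequality that precedes their limit is also false. For the uniform distribution on two states it reduces to (U), so Proposition 3.1 refutes it.

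**The actionable bound.** Their Corollary 5.2 asserts that

$$
H(S|\pi)\ge H(X|\pi)-\mathbb E_{x\sim q}\big[H(\mathbb O(x|\cdot))\big]+\log\sigma_{\max}(\mathbb O).
$$

Its derivation uses (U) as if it were a lower bound on the gap, so our correction does not restore it. For a counterexample, let $s_1$ always emit $x_1$, let $s_2$ and $s_3$ always emit $x_2$, and let $p$ be concentrated on $s_1$. All three entropy terms vanish, while $\log\sigma_{\max}(\mathbb O)=\frac12\log2>0$.
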